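# A short proof of the subGaussian inequality for random variables bounded from above

Claude

*Autonomous unpublished manuscript*

## 1 SubGaussian inequalities

Hoeffding [7] showed that a common upper bound on independent summands, together with a variance bound, forces a Gaussian right tail. Bercu, Delyon and Rio [3, Theorem 2.33] allow each summand its own bounds. They call this their main result and deduce from it a sharper form of Hoeffding's inequality. The first subsection below proves their theorem in full, from one elementary lemma. The second recovers the application to bounded random variables. The same chapter also singles out a version of Bernstein's inequality [3, Theorem 2.1], which is treated in Section 2. None of the proofs relies on a cited result.

### 1.1 Random variables bounded from above

Write $x_+=\max(0,x)$ and, for positive $v$,

$$
\varphi(v)=\begin{cases}\dfrac{1-v^2}{|\log v|}&\text{if } v<1,\\[2mm] 2v&\text{if } v\geqslant 1.\end{cases}
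$$

**Theorem 1.1 (Bercu, Delyon and Rio).** *Suppose that $X_1,\dots,X_n$ are independent and centered, with $X_k\leqslant b_k$ almost surely and $\mathrm{Var}(X_k)\leqslant v_k$, where $b_k$ and $v_k$ are positive. Set $S_n=X_1+\dots+X_n$, $V_n=v_1+\dots+v_n$ and*

$$
A_n=\sum_{k=1}^n b_k^2\,\varphi\Big(\frac{v_k}{b_k^2}\Big),\qquad
B_n=\sum_{k=1}^n\Big(b_k-\frac{v_k}{b_k}\Big)_+^2,\qquad
C_n=\sum_{k=1}^n\max(b_k^2,v_k).
$$

*For every $x>0$,*

$$
\mathbb{P}(S_n\geqslant x)\leqslant\exp\Big(-\frac{x^2}{A_n}\Big)
\leqslant\exp\Big(-\frac{3x^2}{6V_n+B_n}\Big)
\leqslant\exp\Big(-\frac{3x^2}{5V_n+C_n}\Big).\tag{1.1}
$$

**Remark 1.2.** The proof in [3] has five steps:

1. a comparison with a two-point law, through truncated second moments and an integral representation (Lemma 2.23);
2. the calculation of the Legendre–Fenchel transform $L_v^*$ for that law (formula (2.55));
3. Hoeffding's minimization of $L_v^*(x)/x^2$ (Lemma 2.26);
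4. a return to the Laplace transform by convex duality (Lemma 2.36);
5. a polynomial bound on $\varphi$ (Lemma 2.37).

Lemma 1.4 below replaces the first four. In its variables, the fifth takes one line.

**Remark 1.3.** The shortest route I know through the literature still combines two separate results. The first is Bennett's two-point comparison [1], obtained by constructing a parabola that interpolates the exponential and proving that it dominates on a half-line. The second is the Kearns–Saul inequality [9] for Bernoulli laws. Berend and Kontorovich [4] prove it by recognizing a second derivative in the Bernoulli parameter as a perfect square, and use a further lemma for the range corresponding to $v\geqslant1$. Schlemm [11] proves it by locating the inflection points of an auxiliary function. See also [5] and [10]. The argument below needs no interpolating parabola, no Legendre–Fenchel transform and no study of critical points, and it covers both branches of $\varphi$ at once.

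The idea is as follows. If $|Y|\leqslant1$, the Laplace transform $L$ of $Y$ obviously satisfies $L''\leqslant L$. On the positive half-line, this remains true when the condition $Y\geqslant-1$ is replaced by $\mathbb{E}[Y^2]\leqslant1$. The sharp constant then comes from the concavity of $\tanh$. Quotients such as $\tanh(\theta)/\theta$ are extended by continuity at $\theta=0$.

**Lemma 1.4.** *Suppose that $Y\leqslant1$ almost surely, $\mathbb{E}[Y^2]\leqslant1$ and $\mathbb{E}[Y]=-\tanh\theta$ with $\theta\geqslant0$. For every $t\geqslant0$,*

$$
\log\mathbb{E}\big[e^{t(Y-\mathbb{E}[Y])}\big]\leqslant\frac{\kappa t^2}{2}
\qquad\text{where}\qquad\kappa=\frac{\tanh\theta}{\theta}.\tag{1.2}
$$

*Proof.* By dominated convergence, $L(t)=\mathbb{E}[e^{tY}]$ is twice continuously differentiable on $[0,\infty[$. The factors $1-y^2$ and $e^{ty}-e^{-t}$ are both nonnegative for $-1\leqslant y\leqslant1$ and both nonpositive for $y\leqslant-1$. Hence

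$$
L(t)-L''(t)=\mathbb{E}\big[(1-Y^2)e^{tY}\big]\geqslant e^{-t}\,\mathbb{E}[1-Y^2]\geqslant0.\tag{1.3}
$$

The function $L(t)\sinh(t-\theta)-L'(t)\cosh(t-\theta)$ vanishes at $0$, and its derivative is $(L(t)-L''(t))\cosh(t-\theta)\geqslant0$. It is therefore nonnegative, which means that

$$
(\log L)'(t)\leqslant\tanh(t-\theta).
$$

By concavity, $\tanh u\geqslant\kappa u$ for $0\leqslant u\leqslant\theta$ and $\tanh u\leqslant\kappa u$ for $u\geqslant\theta$. Since $\tanh$ is odd, we obtain, on whichever side of $\theta$ the point $|t-\theta|$ lies,

$$
\log L(t)\leqslant\int_{-\theta}^{t-\theta}\tanh u\,du
=\int_{\theta}^{|t-\theta|}\tanh u\,du
\leqslant\int_{\theta}^{|t-\theta|}\kappa u\,du
=\frac{\kappa t^2}{2}-t\tanh\theta.\tag{1.4}
$$

This is (1.2). $\square$

**Proof of Theorem 1.1.** Fix $k$ and drop it from the notation. Put

$$
\sigma=\sqrt v,\qquad\theta=\big(\log(b/\sigma)\big)_+,\qquad
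Y=\frac{X-\sigma\sinh\theta}{\sigma\cosh\theta}.
$$

We have $b=\sigma e^\theta$ if $v<b^2$, and $\theta=0$ otherwise. In both cases,

$$
b^2\varphi\Big(\frac v{b^2}\Big)=v\,\frac{\sinh2\theta}{\theta}
\qquad\text{and}\qquad
\Big(b-\frac vb\Big)_+=2\sigma\sinh\theta.\tag{1.5}
$$

The bound $X\leqslant\sigma e^\theta$ gives $Y\leqslant1$. Moreover, $\mathbb{E}[Y]=-\tanh\theta$ and $\mathbb{E}[Y^2]\leqslant(1+\sinh^2\theta)/\cosh^2\theta=1$. As $X=(\sigma\cosh\theta)(Y-\mathbb{E}[Y])$, Lemma 1.4 and (1.5) yield, for $t\geqslant0$,

$$
\log\mathbb{E}[e^{tX}]\leqslant\frac{t^2}{2}\,v\cosh^2\theta\;\frac{\tanh\theta}{\theta}
=\frac{t^2}{4}\,b^2\varphi\Big(\frac v{b^2}\Big).\tag{1.6}
$$

By independence and Markov's inequality, $\mathbb{P}(S_n\geqslant x)\leqslant\exp(-tx+A_nt^2/4)$. The choice $t=2x/A_n$ gives the first inequality in (1.1).

For the other two, compare Taylor coefficients: $3/(2j+1)!\leqslant1/(2j)!$ for $j\geqslant1$, so that $3\sinh(z)/z\leqslant2+\cosh z$. Taking $z=2\theta$ and using (1.5),

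$$
3b^2\varphi\Big(\frac v{b^2}\Big)\leqslant 2v(2+\cosh2\theta)
=6v+\Big(b-\frac vb\Big)_+^2
\leqslant6v+b\Big(b-\frac vb\Big)_+=5v+\max(b^2,v).
$$

Summing over $k$ gives $3A_n\leqslant6V_n+B_n\leqslant5V_n+C_n$. $\square$

**Remark 1.5.** Several ingredients have earlier sources.

- Bounding a second derivative and integrating twice is the method of the usual proof of Hoeffding's lemma [3, Lemma 2.19]. Differential equations for Laplace transforms are also used in [10] to find subGaussian constants.
- The first inequality in (1.4) is Bennett's bound [1] in different coordinates. The second is the quadratic bound on $\log\cosh$ that Jaakkola and Jordan [8] use in logistic regression.
- Replacing $b$ by $\max(b,\sigma)$, as the definition of $\theta$ does, appears in Bentkus [2].
- The inequality $3\sinh(z)/z\leqslant2+\cosh z$ is a classical bound on the logarithmic mean; see Carlson [6].

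The contribution here is the one-line derivation of (1.3) under a one-sided bound, together with the normalization that turns these ingredients into a single calculation.

**Remark 1.6.** The proof also shows why $\varphi$ is the right constant in (1.6). If $Y$ takes only the values $\pm1$, then $L''=L$, and (1.4) is an equality at $t=2\theta$. This settles the case $v<b^2$. If $v\geqslant b^2$, take $X$ with values $b$ and $-v/b$ and let $t$ tend to $0$.

### 1.2 Bounded random variables

The sharper form of Hoeffding's inequality, which is Theorem 2.47 in [3], follows directly.

**Corollary 1.7.** *Suppose that $X_1,\dots,X_n$ are independent, with $a_k\leqslant X_k\leqslant b_k$ almost surely and $a_k<b_k$. Let $S_n$ be their sum and $D_n=\sum_{k=1}^n(b_k-a_k)^2$. For every $x>0$,*

$$
\mathbb{P}(S_n-\mathbb{E}[S_n]\geqslant x)\leqslant\exp\Big(-\frac{3x^2}{D_n+2\,\mathrm{Var}(S_n)}\Big).
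$$

*Proof.* Discard the constant summands and center the others, so that $b_k$ and $v_k=\mathrm{Var}(X_k)$ are positive. From $\mathbb{E}[(b_k-X_k)(X_k-a_k)]\geqslant0$ we get $v_k/b_k\leqslant-a_k$. Hence

$$
6v_k+\Big(b_k-\frac{v_k}{b_k}\Big)_+^2\leqslant2v_k+\Big(b_k+\frac{v_k}{b_k}\Big)^2\leqslant2v_k+(b_k-a_k)^2.
$$

Sum over $k$ and apply the middle bound of (1.1). $\square$

## 2 Complement: Bernstein's inequalities

This section proves Theorem 2.1 of [3]. The method is the classical one, also followed there, and the gain is only in economy: all four bounds are read from the single estimate (2.4), with no separate lemma on quantiles.

**Theorem 2.1.** *Suppose that $X_1,\dots,X_n$ are independent and square integrable, and that their sum $S_n$ is centered. Set $v=\frac1n\sum_{k=1}^n\mathbb{E}[X_k^2]$. Assume that, for some $c>0$ and all integers $p\geqslant3$,*

$$
\frac1n\sum_{k=1}^n\mathbb{E}\big[(X_k)_+^p\big]\leqslant\frac{p!\,c^{p-2}}{2}\,v.
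$$

*For all positive $x$ and $z$,*

$$
\mathbb{P}(S_n\geqslant nx)\leqslant\Big(1+\frac{x^2}{2(v+cx)}\Big)^n\exp\Big(-\frac{nx^2}{v+cx}\Big)\leqslant\exp\Big(-\frac{nx^2}{2(v+cx)}\Big),\tag{2.1}
$$

$$
\mathbb{P}(S_n\geqslant nx)\leqslant\exp\Big(-\frac{nx^2}{v+cx+\sqrt{v(v+2cx)}}\Big),\tag{2.2}
$$

$$
\mathbb{P}\big(S_n\geqslant n(cz+\sqrt{2vz})\big)\leqslant\exp(-nz).\tag{2.3}
$$

*Proof.* We may assume $v>0$, since otherwise $S_n=0$. Let $u>0$ and $t=1/(c+u)$. For real $y$, we have $e^y\leqslant1+y+y^2/2+\sum_{p\geqslant3}y_+^p/p!$. By independence and the arithmetic–geometric mean inequality,

$$
\mathbb{E}[e^{tS_n}]^{1/n}\leqslant\frac1n\sum_{k=1}^n\mathbb{E}[e^{tX_k}]
\leqslant1+\frac v2\sum_{p\geqslant2}c^{p-2}t^p=1+\frac{v}{2u(c+u)}.
$$

Markov's inequality and $1+y\leqslant e^y$ now give

$$
\mathbb{P}(S_n\geqslant nx)\leqslant\Big(1+\frac{v}{2u(c+u)}\Big)^n\exp\Big(-\frac{nx}{c+u}\Big)
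\leqslant\exp\Big(-n\,\frac{x-v/(2u)}{c+u}\Big).\tag{2.4}
$$

For $u=v/x$, this is (2.1).

Next, $z\mapsto x=cz+\sqrt{2vz}$ is a bijection of $]0,\infty[$. Choose $u$ such that $v=2u^2z$, so that $x=z(c+2u)$. The last term of (2.4) is then $\exp(-nz)$, which proves (2.3). It also proves (2.2), because $\sqrt{v(v+2cx)}=2uz(c+u)$ and therefore

$$
v+cx+\sqrt{v(v+2cx)}=z(c+2u)^2=\frac{x^2}{z}.\qquad\square
$$

## References

1. Bennett, G.: Probability inequalities for the sum of independent random variables. J. Amer. Statist. Assoc. **57**, 33–45 (1962)
2. Bentkus, V.: An inequality for tail probabilities of martingales with differences bounded from one side. J. Theoret. Probab. **16**, 161–173 (2003)
3. Bercu, B., Delyon, B. and Rio, E.: Concentration Inequalities for Sums and Martingales, Chapter 2. SpringerBriefs in Mathematics, Springer (2015)
4. Berend, D. and Kontorovich, A.: On the concentration of the missing mass. Electron. Commun. Probab. **18**, no. 3, 1–7 (2013)
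5. Buldygin, V. V. and Moskvichova, K. K.: The sub-Gaussian norm of a binary random variable. Theory Probab. Math. Statist. **86**, 33–49 (2013)
6. Carlson, B. C.: The logarithmic mean. Amer. Math. Monthly **79**, 615–618 (1972)
7. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963)
8. Jaakkola, T. S. and Jordan, M. I.: Bayesian parameter estimation via variational methods. Stat. Comput. **10**, 25–37 (2000)
9. Kearns, M. J. and Saul, L. K.: Large deviation methods for approximate probabilistic inference. Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence, 311–319 (1998)
10. Marchal, O. and Arbel, J.: On the sub-Gaussianity of the Beta and Dirichlet distributions. Electron. Commun. Probab. **22** (2017), arXiv:1705.00048
11. Schlemm, E.: The Kearns–Saul inequality for Bernoulli and Poisson-binomial distributions. J. Theoret. Probab. **29** (2016), arXiv:1405.4496
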